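# A Short Proof of the Convergence Rates of Residual Importance Weighted Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual importance weighted transfer learning (RIW-TL), due to Zhao, Zheng and Leng, estimates a sparse regression by selecting and reweighting observations from related sources. We give short proofs of its two main theorems, the rates of the oracle and of the cross-fitted estimator. We expand the score around the fitted residual, in which both the selection window and the numerator of the estimated weight are exactly symmetric. The estimated weights then need no comparison with the true ones, and the window contributes no boundary term. One exponential inequality handles the noise, the bias and the dependence of the selection on the noise. Several original hypotheses become unnecessary. Two conditions that the original proofs use without listing are made explicit, with examples showing that they cannot be omitted.

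## 1 Introduction

A regression with few observations and many predictors can often be improved by borrowing from related studies. Consider independent datasets with disjoint index sets $\mathcal D_0,\dots,\mathcal D_K$ of sizes $n_0,\dots,n_K$. Each consists of i.i.d. observations satisfying
$$y_i=x_i^\top\beta^{(k)}+\epsilon_i,\qquad i\in\mathcal D_k,$$
where $\epsilon_i$ is independent of $x_i\in\mathbb R^p$. Dataset $0$ is the target and the others are sources. The aim is to estimate $\beta^{(0)}$, whose support $\mathcal H_0$ has size $s_0$. With the target alone, the LASSO has squared error $O_p(s_0\log p/n_0)$ under standard conditions (Bickel et al., 2009).

### 1.1 Residual importance weighting

Zhao, Zheng and Leng (2023), cited below as ZZL, add selected source observations to the LASSO loss, each weighted by a ratio of univariate residual densities. Their Theorem 1 states that, with known weights, $n_0$ in the rate is replaced by the expected number of retained observations. Their Theorem 2 bounds the additional error when the weights and the selection are estimated by cross-fitting.

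Most of the work lies in the second theorem, whose proof compares each estimated object with its oracle version. This suggests a question:

*Is that comparison needed to obtain the rate?*

### 1.2 Contributions

We show that most of it is not. Let $\tilde\beta^{(0)}$ be the initial estimator and write
$$y_i-x_i^\top\beta^{(0)}=u_i+x_i^\top(\tilde\beta^{(0)}-\beta^{(0)}),\qquad u_i=y_i-x_i^\top\tilde\beta^{(0)}. \tag{1}$$
The algorithm selects on $|u_i|\le A$ and puts an even function of $u_i$ in the numerator of the weight. If the denominator were the exact density, the weighted $u_i$ would have mean zero, however inaccurate the numerator and $\tilde\beta^{(0)}$ were. Thus only the denominator creates bias. The last term in the expansion (1) needs only Hölder's inequality. Table 1 lists the savings.

**Table 1.** The two proofs of the cross-fitted rate.

| Issue | ZZL | This paper |
|---|---|---|
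| Estimated weights | Compared with the oracle weights through three nested ratio decompositions | No such comparison |
| Estimated window | Boundary integral and convergence of sample covariances | No boundary term |
| Fitted residuals in the density estimate | Expansion of the kernel, with an extra bandwidth restriction | Shift of a Lipschitz density |
| Noise and bias | Centered and bounded separately | One inequality, shared with the oracle |

The argument also settles two points of rigor. The selected set depends on the noise, so it cannot be held fixed in Hoeffding's inequality; Proposition 1 allows it to be random. Also, the original sup-norm bound on the smoothing bias needs more than the one derivative assumed; our proof uses only that derivative.

### 1.3 Literature review

The estimators, the rates, the cancellation by symmetry for the oracle and the inner sets of Section 3.1 are due to ZZL. We refer to their 2023 preprint throughout and have not compared our proofs with the supplement of the 2026 journal version. The method has been extended to heterogeneous feature spaces (Zheng et al., 2026), quantile regression (Xing et al., 2026) and functional regression (Wu et al., 2026). Xing et al. also use the pooled restricted eigenvalue condition adopted here. We know of no earlier simplification of the two proofs.

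Our tools are classical. Proposition 1 combines the chord bound of Hoeffding (1963) with a random normalizer in the exponent, as in de la Peña (1999). Proposition 2 is the standard LASSO argument of Bickel et al. (2009). Using the exact symmetry of a function estimated on a separate sample goes back at least to Bickel (1982). The fact that integration reduces the bias of a kernel estimator is also well known (Bickel and Ritov, 2003; Giné and Nickl, 2008). Delyon and Portier (2016) study a related gain for importance weights with a kernel estimator in the denominator.

### 1.4 Organization of the paper and notations

Section 2 treats the oracle, Section 3 the cross-fitted estimator, and Section 4 concludes. The supplement contains all proofs and the two examples.

**Notations.** Write $N=\sum_{k=0}^Kn_k$ and, for $i\in\mathcal D_k$,
$$\eta_i=x_i^\top(\beta^{(k)}-\beta^{(0)}),\qquad \xi_i=y_i-x_i^\top\beta^{(0)}=\epsilon_i+\eta_i.$$
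In source $k$, the error density is $f_k$ and $\eta^{(k)}$ is a generic copy of $\eta_i$. The even part of a function $f$ is $f^{\rm s}(t)=\{f(t)+f(-t)\}/2$. The Euclidean norm is $\|\cdot\|$, and $\mathcal E=\{v:\|v_{\mathcal H_0^c}\|_1\le3\|v_{\mathcal H_0}\|_1\}$.

As in the proofs of ZZL, limits are taken as $\min_kn_k\to\infty$ and $p\to\infty$. The number $K$, the error laws, the kernel and the thresholds $A,M>0$ are fixed, and $R=A+M$. Positive constants $c,C$ may change from line to line.

## 2 The Oracle RIW-TL

The oracle retains the set
$$\mathcal I=\mathcal D_0\cup\{i\notin\mathcal D_0:|\xi_i|\le A,\ |\eta_i|\le M\}.$$
Put $m=\mathbb E|\mathcal I|$ and $\rho=m/N$. These are $n_0+\mathbb E(n_{\mathcal I})$ and $\rho_{\mathcal I}$ in ZZL. Target observations have weight $w_i=1$, and those of source $k$ have weight
$$w_i=\frac{g_k(\xi_i)}{f_k(\epsilon_i)}\,1\{i\in\mathcal I\}.$$
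Here $g_k=f_k^{\rm s}$, or any other even function bounded away from $0$ and $\infty$ on $[-A,A]$. The oracle estimator $\tilde\beta^{(0)}_{ora}$ minimizes
$$\frac1{2N}\sum_iw_i(y_i-x_i^\top\beta)^2+\lambda\|\beta\|_1.$$

### 2.1 The noise on a selected sample

The following bound involves only the rows actually selected. The selection indicator $J_i$ may depend on $Z_i$ in any way.

**Proposition 1.** *Let $x_i\in\mathbb R^p$ be fixed, and let $(Z_i,J_i)$ be finitely many independent pairs with $J_i\in\{0,1\}$. Suppose that for each $i$, either $|Z_i|\le BJ_i$, or $J_i\equiv1$ and $\mathbb Ee^{tZ_i}\le e^{B^2t^2/2}$ for all $t$. Fix $V>0$. With probability at least $1-2/p$, the inequality $\max_l\sum_iJ_ix_{il}^2\le V$ implies*
$$\Big\|\sum_iZ_ix_i\Big\|_\infty\le2B\sqrt{V\log p}+\sum_i\|x_i\|_\infty|\mathbb EZ_i|.$$

The passage from the score to the estimation error is deterministic.

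**Proposition 2.** *Let $w_i\ge0$ and $\Lambda,\nu>0$. Suppose that $\sum_iw_i(x_i^\top v)^2\ge\nu\|v\|^2$ on $\mathcal E$ and that $\Lambda\ge2\|\sum_iw_i\xi_ix_i\|_\infty$. Then every minimizer $\check\beta$ of $\frac12\sum_iw_i(y_i-x_i^\top\beta)^2+\Lambda\|\beta\|_1$ satisfies $\|\check\beta-\beta^{(0)}\|\le3\Lambda\sqrt{s_0}/\nu$.*

### 2.2 Properties of the oracle

For constants $\phi,L>0$, consider two properties of a set $\mathcal J$ of rows:
$$\sum_{i\in\mathcal J}(x_i^\top v)^2\ge\phi^2|\mathcal J|\,\|v\|^2\quad\text{for all }v\in\mathcal E, \tag{2}$$
$$\max_{l\le p}\sum_{i\in\mathcal J}x_{il}^2\le L|\mathcal J|. \tag{3}$$

**Condition 1.** For $k\ge1$, $f_k$ is positive and bounded, with bounded derivative.

**Condition 2.** The target errors satisfy $\mathbb Ee^{t\epsilon_i}\le e^{\kappa^2t^2/2}$ for all $t$.

**Condition 3.** With probability tending to one, $\mathcal I$ satisfies (2) and (3).

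Condition 1 is that of ZZL, and their Condition 2 restricts the source errors as well. Adding their two restricted eigenvalue inequalities gives (2). They impose the scaling (3), with equality and $L=1$, inside their proof. Example 1 shows that the theorem is false without a scaling condition. For bounded predictors, (3) is automatic.

**Theorem 1 (Oracle rate).** *Under Conditions 1–3 there are constants $C_0,C$ such that, with probability tending to one,*
$$\|\tilde\beta^{(0)}_{ora}-\beta^{(0)}\|^2\le Cs_0\lambda^2/\rho^2\quad\text{for all }\lambda\ge C_0\rho\sqrt{\log p/m}.$$
*In particular, $\lambda\asymp\rho\sqrt{\log p/m}$ with a sufficiently large constant gives the rate $O_p(s_0\log p/m)$.*

## 3 RIW-TL with Estimated Weights

Split each $\mathcal D_k$ into three nearly equal parts $\mathcal D_{k1},\mathcal D_{k2},\mathcal D_{k3}$, and call $\mathcal T_j=\bigcup_{k=0}^K\mathcal D_{kj}$ fold $j$. The split is independent of the data, so we regard it as fixed. For a kernel $\mathcal K$, put $\mathcal K_b(t)=\mathcal K(t/b)/b$. The algorithm of ZZL is as follows.

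*Step 1.* Compute initial estimators $\tilde\beta^{(0)},\dots,\tilde\beta^{(K)}$ from fold 1, for example by SCAD. For $i$ in source $k$, define $u_i$ by (1) and put
$$\hat\eta_i=x_i^\top(\tilde\beta^{(k)}-\tilde\beta^{(0)}),\qquad\hat\epsilon_i=y_i-x_i^\top\tilde\beta^{(k)}=u_i-\hat\eta_i.$$

*Step 2.* For $k\ge1$, set $\hat f_k(t)=|\mathcal D_{k2}|^{-1}\sum_{i\in\mathcal D_{k2}}\mathcal K_{b_k}(t-\hat\epsilon_i)$.

*Step 3.* Retain $\hat{\mathcal I}_3=\mathcal D_{03}\cup\{i\in\mathcal T_3\setminus\mathcal D_0:|u_i|\le A,\ |\hat\eta_i|\le M\}$. Set $\hat w_i=1$ on $\mathcal D_{03}$ and $\hat w_i=0$ off $\hat{\mathcal I}_3$. On the retained rows of source $k$, set $\hat w_i=\hat f_k^{\rm s}(u_i)/\hat f_k(\hat\epsilon_i)$.

*Step 4.* Minimize $|\mathcal T_3|^{-1}\sum_{i\in\mathcal T_3}\hat w_i(y_i-x_i^\top\beta)^2+\lambda\|\beta\|_1$.

*Step 5.* Rotate the folds cyclically, and let $\hat\beta^{(0)}$ be the average of the three minimizers.

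### 3.1 Properties of the cross-fitted estimator

Following ZZL, let $\psi_k=\max_{i\in\mathcal D_k}\|x_i\|_\infty$ and
$$\alpha_n=2\max_{k\ge1}\psi_k\,\max_{k\ge0}\|\tilde\beta^{(k)}-\beta^{(k)}\|_1,\qquad\mu_{\max}=\frac{\sum_{i\notin\mathcal D_0}\|x_i\|_\infty}{N-n_0},$$
$$v_n=\max_{k\ge1}\Big\{b_k^2+\sqrt{\frac{\log n_k}{n_kb_k}}\Big\}.$$
The maximum in $\alpha_n$ also runs over the three rotations. The inner sets are
$$\mathcal I_j^-=\mathcal D_{0j}\cup\{i\in\mathcal T_j\setminus\mathcal D_0:|\xi_i|\le A-\alpha_n,\ |\eta_i|\le M-\alpha_n\}.$$

**Condition 4.** With probability tending to one, $\mathcal I_j^-$ satisfies (2) and $\hat{\mathcal I}_j$ satisfies (3), for $j=1,2,3$.

**Condition 5.** There are numbers $a_n\to0$ such that

(a) $\mathbb P(\alpha_n\le a_n)\to1$;

(b) $\mathbb P(|\eta^{(k)}|\le M+a_n)\le C\,\mathbb P(|\eta^{(k)}|\le M-a_n)$ for $k\ge1$.

**Condition 6.** $\mathcal K$ is even, has bounded derivative, and is a kernel in the usual sense that $\int\mathcal K=1$ and $\int(1+t^2)|\mathcal K(t)|\,dt<\infty$. The bandwidths satisfy $v_n\to0$.

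Condition 4 consists of the restricted eigenvalue and scaling requirements that ZZL apply to each fold. They take $\alpha_n=o_p(1)$ and $v_n=o(1)$ in their Section 3.1.

Condition 5(b) is what they use tacitly in their Proposition 4, when they assert that moving the thresholds by $\alpha_n$ preserves the order of the selection probability. It holds for every fixed law with $\mathbb P(|\eta^{(k)}|<M)>0$. It also holds for centered Gaussian predictors and arbitrary contrasts, since the ratio of the two probabilities is then at most $(M+a_n)/(M-a_n)$. Example 2 shows that it cannot be omitted.

We need one lemma about the weights. For the rotation in Steps 1–4, let $\mathcal F$ be generated by all predictors and the responses in folds 1 and 2. For $i$ in source $k$, put $r_i=x_i^\top(\tilde\beta^{(k)}-\beta^{(k)})$. Then $\bar r=\max_{i\notin\mathcal D_0}|r_i|$ is at most $\alpha_n$.

**Lemma 1.** *Under Conditions 1, 5(a) and 6, there is an event $\mathcal G\in\mathcal F$ with $\mathbb P(\mathcal G)\to1$ on which*

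*(i) $c\le\hat w_i\le C$ for all $i\in\hat{\mathcal I}_3$;*

*(ii) $|\mathbb E(\hat w_iu_i\mid\mathcal F)|\le C(\bar r+v_n)$ for all $i\in\mathcal T_3\setminus\mathcal D_0$.*

**Theorem 2 (Cross-fitted rate).** *Under Conditions 1, 2 and 4–6 there are constants $C_0,C$ such that, with probability tending to one,*
$$\|\hat\beta^{(0)}-\beta^{(0)}\|^2\le Cs_0\lambda^2/\rho^2\quad\text{for all }\lambda\ge C_0\Big\{\rho\sqrt{\frac{\log p}m}+\mu_{\max}(\alpha_n+v_n)\Big\}. \tag{4}$$

To recover the original statement, let $\gamma_k$ be the $\ell_1$ rate of $\tilde\beta^{(k)}$ and $q_n=v_n+\max_{k\ge1}\psi_k\gamma_k/b_k^2$. ZZL take
$$\lambda=2C_1\rho\sqrt{\log p/m}+2C_2\{\mu_{\max}(q_n+\alpha_n)+C_{f_\epsilon,A}\gamma_0\},$$
where $C_{f_\epsilon,A}\ge0$ is a constant. This choice is covered by (4) when $C_1,C_2\ge C_0/2$. Hence
$$\|\hat\beta^{(0)}-\beta^{(0)}\|^2=O_p\Big[\frac{s_0\log p}m+\rho^{-2}s_0\{\mu_{\max}(q_n+\alpha_n)+C_{f_\epsilon,A}\gamma_0\}^2\Big], \tag{5}$$
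which is their Theorem 2. The smallest penalty in (4) gives (5) with $v_n$ in place of $q_n$ and without $C_{f_\epsilon,A}\gamma_0$.

**Remark 1.** Condition 1 does not give $\|\mathcal K_b*f-f\|_\infty=O(b^2)$. A density equal to $c-|t|^{3/2}$ near zero has bias of order $b^{3/2}$ there for a nonnegative kernel. The term $b_k^2$ in $v_n$ is nevertheless correct, because Lemma 1(ii) depends only on the smoothing bias of the distribution function.

## 4 Discussion

Both rates follow from the same two propositions, and cross-fitting adds only Lemma 1 and a count of the retained rows. We have not used sub-Gaussian source errors, the bandwidth restriction $b_k^2\gg\psi_k\gamma_k$, the covariance bound in Condition 7 of ZZL, or convergence of sample covariance matrices.

The number of sources enters only through the union bound in Lemma 1. With constants uniform in $k$, it may therefore grow arbitrarily in Theorem 1 and polynomially in $\min_{k\ge1}n_k$ in Theorem 2. We have not treated the variant RIW-TL-U, which uses a different selection rule.

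---

# Supplement

Sections S.1 and S.2 contain the proofs. Section S.3, which they do not use, gives the two examples.

## S.1 Proofs in Section 2

### S.1.1 Proof of Proposition 1

Rescale so that $B=1$. For $|z|\le1$, convexity gives
$$e^{tz}\le\cosh t+z\sinh t\le e^{t^2/2}(1+z\tanh t).$$
If $|Z_i|\le J_i$, it follows that $e^{tZ_i-t^2J_i/2}\le1+Z_i\tanh t$, both sides being $1$ when $J_i=0$. Since $|\tanh t|\le|t|$,
$$\mathbb E\exp\{tZ_i-t^2J_i/2-|t\,\mathbb EZ_i|\}\le1.$$
For the remaining indices this holds by assumption.

Take $t=\pm sx_{il}$ with $s=2\sqrt{\log p/V}$ and multiply over $i$. By Markov's inequality, for each $l$ and each sign,
$$\pm\sum_iZ_ix_{il}\le\frac s2\sum_iJ_ix_{il}^2+\frac{2\log p}s+\sum_i|x_{il}\,\mathbb EZ_i|$$
except with probability at most $p^{-2}$. When $\sum_iJ_ix_{il}^2\le V$, the first two terms add up to at most $2\sqrt{V\log p}$. A union bound over the $2p$ choices finishes the proof. ∎

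### S.1.2 Proof of Proposition 2

Put $v=\check\beta-\beta^{(0)}$. Comparing the objective at $\check\beta$ and $\beta^{(0)}$ gives
$$0\le\sum_iw_i(x_i^\top v)^2\le\Lambda\|v\|_1+2\Lambda(\|\beta^{(0)}\|_1-\|\check\beta\|_1)\le\Lambda(3\|v_{\mathcal H_0}\|_1-\|v_{\mathcal H_0^c}\|_1).$$
Hence $v\in\mathcal E$ and $\nu\|v\|^2\le3\Lambda\sqrt{s_0}\|v\|$. ∎

### S.1.3 Proof of Theorem 1

Retained source rows have $|\xi_i|\le A$ and $|\epsilon_i|\le R$, so Condition 1 gives $c\le w_i\le C$ on $\mathcal I$. The count $|\mathcal I|$ is a sum of independent indicators with mean $m\ge n_0\to\infty$ and variance at most $m$. By Chebyshev's inequality, $m/2\le|\mathcal I|\le2m$ with probability tending to one.

For $i$ in source $k$,
$$\mathbb E(w_i\xi_i\mid x_i)=1\{|\eta_i|\le M\}\int_{-A}^At\,g_k(t)\,dt=0.$$
Apply Proposition 1 given the predictors, with $Z_i=w_i\xi_i$, $J_i=1\{i\in\mathcal I\}$ and $V=2Lm$. By (3), $\|\sum_iw_i\xi_ix_i\|_\infty\le C\sqrt{m\log p}$ with probability tending to one.

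For large $C_0$, Proposition 2 therefore applies with $\Lambda=N\lambda\ge C_0\sqrt{m\log p}$ and, by (2), $\nu=cm$. The error is at most $C\sqrt{s_0}N\lambda/m=C\sqrt{s_0}\lambda/\rho$. ∎

## S.2 Proofs in Section 3

We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2). If $X_1,\dots,X_d$ are independent with $|X_i-\mathbb EX_i|\le H$ and variances at most $\sigma^2$, then their average satisfies
$$\mathbb P(|\bar X-\mathbb E\bar X|>s)\le2\exp\{-ds^2/(2\sigma^2+2Hs/3)\}.$$

### S.2.1 Proof of Lemma 1

Fix a source and write $f,\hat f,b,n$ for $f_k,\hat f_k,b_k,n_k$. Put $f_b=\mathcal K_b*f$. By Condition 1, $f_b$ is bounded and Lipschitz uniformly in $b$, and $\|f_b-f\|_\infty\le Cb$.

Condition on all predictors and on fold 1. The residuals $\hat\epsilon_i=\epsilon_i-r_i$ outside fold 1 are then independent, with densities $f(\cdot+r_i)$.

***Step 1: the weights are bounded.*** The conditional mean of $\hat f(t)$ is an average of the values $f_b(t+r_i)$, so it is within $C\bar r$ of $f_b(t)$.

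The kernel is bounded, being Lipschitz and integrable. Thus each $\mathcal K_b(t-\hat\epsilon_i)$ has absolute value and variance at most $C/b$. Fix $D>0$ and let $s=D\sqrt{\log n/(nb)}$, which tends to zero. By Bernstein's inequality, $\hat f(t)$ is within $s$ of its conditional mean except with probability at most $2n^{-cD^2}$.

For large $D$, with probability tending to one, this holds at every point of a grid of mesh $n^{-3}$ in $[-R,R]$. Both $\hat f$ and its mean have Lipschitz constant at most $C/b^2\le Cn^2$, so leaving the grid costs $O(1/n)=O(v_n)$. Hence, with probability tending to one,
$$\sup_{|t|\le R}|\hat f(t)-f_b(t)|\le C(\bar r+v_n). \tag{S1}$$

Let $\mathcal G$ be the event that $\bar r\le a_n$ and (S1) holds for every source. On $\mathcal G$, for large samples, $\hat f$ and $f_b$ lie between two positive constants on $[-R,R]$. A retained source row has $|u_i|\le A$ and $|\hat\epsilon_i|\le R$, which proves (i).

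***Step 2: the bias is small.*** Put $e=\hat\eta_i$, which is $\mathcal F$-measurable. If $|e|>M$, then $\hat w_i=0$. Otherwise let
$$h(u)=\frac{u\,f_b^{\rm s}(u)}{f_b(u-e)},\qquad|u|\le A.$$
This function is bounded and Lipschitz, uniformly in $e$ and in small $b$. On $\mathcal G$, (S1) and the Lipschitz property of $f$ give
$$\mathbb E(\hat w_iu_i\mid\mathcal F)=\int_{-A}^A\frac{u\,\hat f^{\rm s}(u)}{\hat f(u-e)}f(u-e+r_i)\,du=\int_{-A}^Ah(u)f(u-e)\,du+O(\bar r+v_n).$$
By symmetry, $\int_{-A}^Ah(u)f_b(u-e)\,du=\int_{-A}^Au\,f_b^{\rm s}(u)\,du=0$. We may therefore replace $f$ by $f-f_b$ in the last integral of the display.

Let $F$ be the distribution function of $f$, and put $Q=F-\mathcal K_b*F$, so that $Q'=f-f_b$. Since $\mathcal K$ is even and $F''=f'$ is bounded,
$$|Q(t)|=\Big|\int\mathcal K(z)\{F(t-bz)-F(t)+bzf(t)\}\,dz\Big|\le Cb^2.$$
Integration by parts now yields
$$\Big|\int_{-A}^Ah(u)Q'(u-e)\,du\Big|\le(2\|h\|_\infty+2A\|h'\|_\infty)\|Q\|_\infty\le Cv_n,$$
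which proves (ii). ∎

### S.2.2 Proof of Theorem 2

By the triangle inequality it suffices to treat one rotation.

***Step 1: the retained rows.*** Source rows satisfy $|u_i-\xi_i|\le\alpha_n$ and $|\hat\eta_i-\eta_i|\le\alpha_n$. Hence $\mathcal I_3^-\subseteq\hat{\mathcal I}_3$. When $\alpha_n\le a_n$, the sizes of both sets lie between
$$|\mathcal D_{03}|+\#\{i\in\mathcal T_3\setminus\mathcal D_0:|\xi_i|\le A-a_n,\ |\eta_i|\le M-a_n\}$$
and
$$|\mathcal D_{03}|+\#\{i\in\mathcal T_3\setminus\mathcal D_0:|\eta_i|\le M+a_n\}.$$
Given any $\eta_i\in[-M,M]$, the event $|\xi_i|\le A/2$ has probability at least $A\min_{[-R,R]}f_k>0$. By Condition 5(b), the means of these two counts and $m$ itself are therefore all of order
$$n_0+\sum_{k\ge1}n_k\,\mathbb P(|\eta^{(k)}|\le M).$$
Both counts are sums of independent indicators. Chebyshev's inequality gives, with probability tending to one,
$$cm\le|\mathcal I_3^-|\le|\hat{\mathcal I}_3|\le Cm.$$
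By Condition 4 and Lemma 1(i), again with probability tending to one,
$$\sum_{i\in\mathcal T_3}\hat w_i(x_i^\top v)^2\ge cm\|v\|^2\ \text{ on }\mathcal E,\qquad\max_l\sum_{i\in\hat{\mathcal I}_3}x_{il}^2\le Cm. \tag{S2}$$

***Step 2: the score.*** In fold 3, put $Z_i=\epsilon_i$ for target rows and $Z_i=\hat w_iu_i$ for source rows. By (1),
$$\sum_{i\in\mathcal T_3}\hat w_i\xi_ix_i=\sum_{i\in\mathcal T_3}Z_ix_i+\sum_{i\in\mathcal T_3\setminus\mathcal D_0}\hat w_ix_i\,x_i^\top(\tilde\beta^{(0)}-\beta^{(0)}).$$
On $\mathcal G$, the last sum has sup-norm at most $CN\mu_{\max}\alpha_n$.

Given $\mathcal F$, the pair formed by $Z_i$ and $J_i=1\{i\in\hat{\mathcal I}_3\}$ is a function of $\epsilon_i$ alone, so the pairs are independent. On $\mathcal G$, source rows have $|Z_i|\le CJ_i$. Apply Proposition 1 conditionally with $V=Cm$, and use (S2), Lemma 1(ii) and $\bar r\le\alpha_n$. With probability tending to one,
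$$\Big\|\sum_{i\in\mathcal T_3}\hat w_i\xi_ix_i\Big\|_\infty\le C\big\{\sqrt{m\log p}+N\mu_{\max}(\alpha_n+v_n)\big\}.$$

For large $C_0$ and every $\lambda$ in (4), the penalty $\Lambda=|\mathcal T_3|\lambda/2\asymp N\lambda$ is at least twice this bound. Proposition 2 with $\nu=cm$ gives an error of at most $C\sqrt{s_0}\lambda/\rho$. ∎

## S.3 Two examples

In both examples $K=1$, the errors are standard normal, $g_1=f_1$, and $\beta^{(0)}=e_1$ is the first coordinate vector. Statements about the sample hold with probability tending to one.

**Example 1 (scaling cannot be omitted from Theorem 1).** Let $n_0=n_1=n$, $p=\lceil n^{1/4}\rceil$ and $\beta^{(1)}=e_1$. Let the predictor entries be independent and uniform on $\{\pm\log p\}$. The weights are $0$ or $1$ and depend only on the errors.

For $G=\sum_iw_ix_ix_i^\top$, the expected squared Frobenius distance from $G/(|\mathcal I|\log^2p)$ to the identity is at most $p^2/n\to0$. The same calculation applies to the target and the source separately, so Conditions 1–3 of ZZL hold.

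Given the errors, the coordinates of $S=\sum_iw_i\epsilon_ix_i$ are independent and centered, with variance of order $n\log^2p$ and kurtosis at most $3$. Chebyshev's inequality gives $\|S\|\ge c\sqrt{np}\log p$. For $\lambda\asymp\rho\sqrt{\log p/m}$, the optimality conditions show that the error $v$ satisfies
$$\|Gv-S\|\le\sqrt p\,N\lambda\le C\sqrt{np\log p}.$$
Thus $\|v\|^2\ge cp/(n\log^2p)$, which is of larger order than $\log p/n$.

**Example 2 (Condition 5(b) cannot be omitted from Theorem 2).** Let $n_1=n_0^3$, $p=\lceil\log n_0\rceil$, $b_1=n_1^{-1/5}$ and $\beta^{(1)}=(1+M)e_1$. Draw the predictor entries as independent random signs, then halve each source row independently with probability $n_0^{-2}$. Take $\tilde\beta^{(0)}=\beta^{(0)}$ and $\tilde\beta^{(1)}=\beta^{(1)}+e_1/n_1$.

These initial estimators are artificial, but they meet the conditions of ZZL with $\gamma_0=\gamma_1=1/n_1$. Selection is independent of the signs in coordinates $2,\dots,p$, so the restricted eigenvalue conditions follow as in Example 1. All of their Conditions 1–7 hold, as do all of ours except 5(b).

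Since $|\eta_i|\le M$ always, $m\asymp N$ and the right side of (5) tends to zero. However, only halved source rows have $|\hat\eta_i|\le M$, and there are $O_p(n_0)$ of them. By Lemma 1(i), $\|\sum_i\hat w_iy_ix_i\|_\infty=O_p(n_0)$, whereas $\Lambda\ge c\sqrt{m\log p}\ge cn_0^{3/2}$. All three minimizers are therefore zero, and $\|\hat\beta^{(0)}-\beta^{(0)}\|=1$.
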